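\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\rE}{\mathrm E}
\newcommand{\rA}{\mathrm A}
\newcommand{\be}{\mathbf e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\given}{\,|\,}
\newcommand{\ud}{\,\mathrm d}
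\newcommand{\Gap}{\mathbf D_{\mathcal R}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}

\title{A Short Proof of the Efficiency of Online and Offline Generative Adversarial Imitation Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial imitation learning (GAIL) seeks a policy that performs as well as an expert under every reward in a given set. For linear kernel MDPs, Liu, Zhang, Fu, Yang, and Wang (2021) bound the regret of an optimistic online algorithm (OGAP) and the optimality gap of a pessimistic offline algorithm (PGAP). We derive both bounds from two elementary lemmas, one deterministic and one probabilistic, and prove these lemmas from scratch. The argument needs no covering number, no method of mixtures, and no regret theorem for adversarial MDPs. For OGAP it gives $\tO(H^2d^{3/2}K^{1/2}+KHd^{1/2}N_1^{-1/2})$ regret. Here $H$ is the horizon, $d$ the dimension, $K$ the number of episodes, and $N_1$ the number of expert trajectories. The second term improves on the original by a factor $\sqrt{Hd}$, and the same gain holds for PGAP. The original statements need four small corrections, each of which we justify by a counterexample.
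\end{abstract}

\section{Introduction}

An imitation learner sees trajectories of an expert but no reward. Behavior cloning fits the expert's actions, inverse reinforcement learning fits a reward and then plans, and GAIL \citep{GAIL} plays a policy against a reward, moving each by one small step per round. In the online setting the learner may run its current policy in the environment. In the offline setting it has only a dataset that someone else collected.

\cite{Liu21} design an algorithm for each setting, OGAP and PGAP, when transitions and rewards are linear in known features. Their analysis takes twenty-two lemmas, thirteen of them for the online theorem. Its length has three sources. (i) The online regret is split into a policy regret and a reward regret, and each is related to the true value functions through its own martingales. (ii) Concentration is established separately for each purpose, by two covering arguments and by scalar and function-valued versions of the method of mixtures. (iii) The offline reward player faces a nonlinear objective and receives an analysis of its own. This leads us to ask:
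\begin{center}
\textit{Is there one short and elementary argument that proves both guarantees?}
\end{center}

We give such an argument. In round $k$, either algorithm computes an estimated value $V_1^k(x)$ at the current reward parameter $\mu^k$ and an estimated gradient $z^k$. Together they define an affine function of the reward parameter,
\begin{equation}\label{eq:ell}
\ell^k(\mu)=V_1^k(x)+\la\mu-\mu^k,z^k\ra .
\end{equation}
We show that, on average over $k$ and up to small errors, $\ell^k(\mu)$ lies above the value of the expert and below the value of the learner, for all $\mu$ at once.

\paragraph{Contribution}
The proof is simpler than the existing one in three respects.
\begin{itemize}
\item The comparison of $\ell^k$ with the expert is deterministic and is the same for both algorithms (Lemma~\ref{lem:compare}).
\item The comparison of $\ell^k$ with the learner is a single identity for OGAP and a single induction for PGAP. The online proof never introduces the learner's true action-value functions, and the offline proof needs no concavity lemma.
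\item Every probability estimate comes from expanding one square (Lemma~\ref{lem:conc}). This covers both regressions and all sample averages. The bound on averages is dimension-free, which improves the expert term.
\end{itemize}
We keep the original step sizes and confidence parameters, and we allow general state and action spaces. Read literally, the original theorems are false, for reasons that concern truncation and continuous actions. We prove them with the four corrections listed in Remark~\ref{rem:fix}.

\paragraph{Related Works}
The algorithms and theorems are those of \cite{Liu21}, whose statement numbers we use. A conference version is \cite{Liu22}. The closest earlier analysis is the tabular one of \cite{Shani22}, who pair two no-regret players, following the game-theoretic view of \cite{SS07}. The shortest route to the online theorem that we can assemble from the literature combines their decomposition, a tail bound for vector martingales, and the regret theorem of \cite{Cai20}. That theorem in turn rests on a stepwise martingale decomposition, a mirror descent analysis, and the mixture bound of \cite{APS11}. This route does not give the offline theorem. \cite{Viano24}, \cite{Xu24}, and \cite{LZZ25} obtain better expert sample complexity than \cite{Liu21}, but for different algorithms.

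Our ingredients are classical, and what we add is their arrangement around \eqref{eq:ell} and \eqref{eq:master}. Measuring imitation error by a norm of feature expectations is due to \cite{AN04}. Lemma~\ref{lem:compare} reproves the usual bounds for exponential weights \citep{FS97} and projected gradient ascent \citep{Zinkevich03}. It applies the former state by state \citep{EKM09} and uses the telescoping sum behind the performance difference lemma \citep{KL02}. The online regression is from \cite{Ayoub20}. Uncertainty quantifiers and the trace computation in \S\ref{sec:cor} are from \cite{JYW21}.

Part (a) of Lemma~\ref{lem:conc} is, up to constants, an inequality of \cite{Pinelis94}. Part (b) is a bounded-noise form of the confidence bound of \cite{APS11} and of its extension by \cite{Liu21}. Following the squared least-squares error one step at a time, together with a log-determinant potential, is the approach of \cite{DHK08}. The predictable vector in our expansion is the forecaster of \cite{Vovk01} and \cite{AW01}. For the general passage from pathwise inequalities to tail bounds, see \cite{RS17} and \cite{CQRZ26}.

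\paragraph{Notations}
Let $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, and $\preceq$ for the semidefinite order. The Euclidean projection onto a closed convex set $C$ is $\Proj_C$, and $\be_i$ is a standard basis vector. All functions are measurable.

\section{Preliminary}

This section fixes the model, the two performance measures, and the linearity assumptions.

\subsection{Episodic Markov Decision Process}

The state space $\cS$ and the action space $\cA$ carry finite reference measures, of total mass $\Vol(\cS)$ and $|\cA|>1$. An episode starts at $s_1=x$. For $h\in[H]$, a policy $\pi$ draws $a_h\sim\pi_h(\cdot\given s_h)$ and the environment draws $s_{h+1}\sim\cP_h(\cdot\given s_h,a_h)$. We write $\EE_\pi$ for the expectation over a fresh episode and $\cP_hf(s,a)=\int f(s')\cP_h(s'\given s,a)\ud s'$. The value of $\pi$ under a reward $r$ is $J(\pi,r)=\EE_\pi\sum_hr_h(s_h,a_h)$.

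\subsection{Generative Adversarial Imitation Learning}

The learner knows a reward set $\mathcal R$ and holds a set $\D^\rE$ of $N_1$ independent episodes of an expert policy $\pi^\rE$.

\vskip5pt
\noindent\textbf{Online GAIL.} In episode $k\in[K]$ the learner runs a policy $\pi^k$ and observes a trajectory $(s_h^k,a_h^k)_h$. Its regret is
\[
\mathrm{Regret}(K)=\max_{r\in\mathcal R}\sum_{k=1}^K\big[J(\pi^\rE,r)-J(\pi^k,r)\big].
\]

\noindent\textbf{Offline GAIL.} The learner instead receives a set $\D^\rA$ of $N_2$ trajectories $(s_h^\tau,a_h^\tau)_h$. Their actions may be chosen adaptively. We require only that, given everything recorded before it, $s_{h+1}^\tau$ has law $\cP_h(\cdot\given s_h^\tau,a_h^\tau)$. The optimality gap of a policy $\pi$ is
\[
\Gap(\pi^\rE,\pi)=\max_{r\in\mathcal R}\big[J(\pi^\rE,r)-J(\pi,r)\big].
\]

\subsection{Linear Function Approximation}

\begin{assumption}[Linear Kernel MDP and Linear Rewards]\label{ass:linear}
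The following hold for known feature maps $\phi$ and $\psi$ with values in $\RR^d$.
\begin{itemize}
\item[(i)] $\cP_h(s'\given s,a)=\phi(s,a,s')^\top\theta_h$ with $\|\theta_h\|\le\sqrt d$. For a constant $R>0$ and all $(s,a,s')$,
\[
R^{-2}\phi(s,a,s')\phi(s,a,s')^\top\preceq G(s,a):=\int\phi(s,a,y)\phi(s,a,y)^\top\ud y\preceq dI .
\]
\item[(ii)] $\mathcal R=\{r^\mu:\mu\in B^H\}$, where $r_h^\mu=\psi^\top\mu_h$ and $\|\psi(s,a)\|\le1$. The set $B$ is closed and convex, contains $0$, and lies in the centered ball of radius $\sqrt d$. We fix $b\in[0,\sqrt d]$ such that every $r_h^\mu$ takes values in $[-b,\sqrt d]$.
\item[(iii)] $D_{\mathrm{KL}}(\pi_h^\rE(\cdot\given s)\,\|\,\mathrm{Unif}(\cA))\le\log|\cA|$ for all $(s,h)$.
\end{itemize}
\end{assumption}

Part (i) is Assumption 2.1 of \cite{Liu21} in matrix form. Part (ii) covers both the full ball ($b=\sqrt d$) and nonnegative rewards ($b=0$). Part (iii) always holds for finite $\cA$ with counting measure. Set
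\[
W=H\sqrt d,\qquad \cI_h=\big[-(H-h+1)b,\ (H-h+1)\sqrt d\,\big]\subseteq[-W,W].
\]
If $V$ takes values in $\cI_{h+1}$, then $r_h^\mu+\cP V$ takes values in $\cI_h$ for every probability kernel $\cP$.

The \emph{feature vector} of a trajectory is $(\psi(s_h,a_h))_{h\in[H]}\in\RR^{Hd}$, and its norm is at most $\sqrt H$. Let $\Psi^\pi$ be its mean under $\pi$, and let $\widehat\Psi$ be its average over $\D^\rE$. For $\mu\in B^H$ we have $J(\pi,r^\mu)=\la\mu,\Psi^\pi\ra$ and $\|\mu\|\le\sqrt{Hd}$.

\section{Algorithm}

We recall the two algorithms of \cite{Liu21}. Both start from the uniform policy $\pi^1$ and from $\mu^1=0$. In round $k$ they set $r^k=r^{\mu^k}$ and $V_{H+1}^k=0$. For $h=H,\dots,1$ they compute a function $Q_h^k$ and its average $V_h^k(s)=\EE_{a\sim\pi_h^k(\cdot\given s)}Q_h^k(s,a)$. They then form a vector $z^k\in\RR^{Hd}$ and update
\begin{equation}\label{eq:update}
\pi_h^{k+1}(a\given s)\propto\pi_h^k(a\given s)\,e^{\alpha Q_h^k(s,a)},\qquad
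\mu^{k+1}=\Proj_{B^H}\big(\mu^k+\eta(\widehat\Psi-z^k)\big),
\end{equation}
with $\alpha=\sqrt{2\log|\cA|/(H^2\sqrt dK)}$ and $\eta=1/\sqrt{HK}$. They differ in the choice of $Q_h^k$ and $z^k$.

\subsection{Optimistic Generative Adversarial Policy Optimization}

OGAP runs $\pi^k$ once and takes for $z^k$ the feature vector of that trajectory. With $\varphi_h^k(s,a)=\int\phi(s,a,s')V_{h+1}^k(s')\ud s'$ and $v_h^k=\varphi_h^k(s_h^k,a_h^k)$, it sets
\begin{gather}
\Lambda_h^k=I+\sum_{j<k}v_h^j(v_h^j)^\top,\qquad
\widehat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{j<k}v_h^j\,V_{h+1}^j(s_{h+1}^j),\notag\\
Q_h^k=\Proj_{\cI_h}\Big(r_h^k+(\varphi_h^k)^\top\widehat\theta_h^k+W\kappa\,\|\varphi_h^k\|_{(\Lambda_h^k)^{-1}}\Big).\label{eq:Qon}
\end{gather}
Here $\kappa>0$ is a parameter. Note that $\pi^k$, $\mu^k$, $Q^k$, and $V^k$ are determined by $\D^\rE$ and the first $k-1$ episodes.

\subsection{Pessimistic Generative Adversarial Policy Optimization}

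PGAP first fits a model to $\D^\rA$. Let
\[
\Lambda_h=I+\sum_{\tau=1}^{N_2}G(s_h^\tau,a_h^\tau),\qquad
\widetilde\theta_h=\Lambda_h^{-1}\sum_{\tau=1}^{N_2}\phi(s_h^\tau,a_h^\tau,s_{h+1}^\tau).
\]
Let $\Theta_h$ be a closed convex set that contains $\theta_h$ and whose elements all define probability kernels. One may take the set of all such parameters, or the data-dependent set of \cite{Liu21}. The constrained least-squares estimate $\widehat\theta_h$ is the point of $\Theta_h$ nearest to $\widetilde\theta_h$ in $\|\cdot\|_{\Lambda_h}$. Put $\widehat\cP_h=\phi^\top\widehat\theta_h$ and
\begin{equation}\label{eq:Gamma}
\Gamma_h(s,a)=W\int\min\big\{\kappa\|\phi(s,a,s')\|_{\Lambda_h^{-1}},\,\bar c\big\}\ud s',
\end{equation}
where $\bar c=1$ if $\cS$ carries counting measure and $\bar c=\infty$ otherwise. In round $k$, PGAP uses
\begin{equation}\label{eq:Qoff}
Q_h^k=\max\big\{r_h^k+\widehat\cP_hV_{h+1}^k-\Gamma_h,\ \min\cI_h\big\},\qquad
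z_h^k=\widehat\EE_{\pi^k}\Big[\psi(s_h,a_h)\prod_{i\le h}\chi_i^k(s_i,a_i)\Big].
\end{equation}
Here $\chi_h^k=\mathbf 1\{Q_h^k>\min\cI_h\}$, and $\widehat\EE$ is the expectation under the kernels $\widehat\cP_h$. The formula for $z^k$ is the unrolled gradient recursion of Proposition 3.3 in \cite{Liu21}. The output $\widehat\pi$ follows one uniformly chosen $\pi^k$, $k\in[K]$, for the whole episode.

\begin{remark}[Corrections]\label{rem:fix}
The setting above departs from the text of \cite{Liu21} in four places. Appendix~\ref{app:examples} shows that the stated bounds can fail if any one of them is left as printed.
\begin{itemize}
\item[(C1)] They take $B$ to be the full ball, but treat rewards as nonnegative and truncate $Q_h^k$ at $0$. We truncate at $\min\cI_h$, which is $0$ when $b=0$.
\item[(C2)] Their proof uses Assumption~\ref{ass:linear}(iii) without listing it.
\item[(C3)] They cap the bonus in \eqref{eq:Qon} at $W$. This can destroy optimism, because the fitted model need not be a probability kernel. We leave the capping to $\Proj_{\cI_h}$. Remark~\ref{rem:cap} shows how to keep their bonus instead.
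\item[(C4)] They take $\bar c=1$ in \eqref{eq:Gamma} for every reference measure, although densities may exceed $1$.
\end{itemize}
\end{remark}

\section{Main Results}

We state the guarantee for OGAP in \S\ref{sec:on} and those for PGAP in \S\ref{sec:off}. Fix $\xi\in(0,1)$. The bounds share an optimization error and a Monte Carlo error,
\[
\varepsilon_K=\frac{4H^2d^{3/4}\sqrt{\log|\cA|}+3H^{3/2}d}{\sqrt K},\qquad
\delta_{N_1}=8H\sqrt{\frac{d\log(8/\xi)}{N_1}} .
\]
When comparing rates we take $\xi\le1/2$. As in the proofs of \cite{Liu21}, hidden constants may then depend on $R$, $\Vol(\cS)$, and $\log|\cA|$.

\subsection{Analysis of OGAP}\label{sec:on}

\begin{theorem}[Regret of OGAP]\label{thm:on}
Let $\iota=\log\big(8HK(1+H^2d^2\Vol(\cS))/\xi\big)$ and $\kappa\ge5\sqrt{d\iota}$. Under Assumption~\ref{ass:linear}, with probability at least $1-\xi$,
\[
\mathrm{Regret}(K)\le6\kappa H^2d\sqrt{K\iota}+K\varepsilon_K+K\delta_{N_1}.
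\]
\end{theorem}

The proof is in \S\ref{sec:pf-on}. The original choice $\kappa=C\sqrt{d\log(HdK/\xi)}$ is admissible for large enough $C$, and the first two terms are then $\cO(H^2d^{3/2}K^{1/2}\log(HdK/\xi))$. This gives Theorem 4.1 of \cite{Liu21}, with their Monte Carlo error $\cO(H^{3/2}dN_1^{-1/2}\log(N_1/\xi))$ replaced by the smaller $\delta_{N_1}$.

\subsection{Analysis of PGAP}\label{sec:off}

\begin{theorem}[Optimality Gap of PGAP]\label{thm:off}
Let $\kappa\ge\sqrt d+2R\sqrt{d\log(1+dN_2)+2\log(4H/\xi)}$. Under Assumption~\ref{ass:linear}, with probability at least $1-\xi/2$,
\begin{equation}\label{eq:uq}
|(\widehat\cP_h-\cP_h)V|\le\Gamma_h\quad\text{for all $h\in[H]$ and all $V:\cS\to[-W,W]$,}
\end{equation}
and
\[
\Gap(\pi^\rE,\widehat\pi)\le\varepsilon_K+\delta_{N_1}+2\sum_{h=1}^H\EE_{\pi^\rE}\Gamma_h(s_h,a_h).
\]
\end{theorem}

The proof is in \S\ref{sec:pf-off}. Since $\varepsilon_K=\cO(H^2dK^{-1/2})$, this gives Theorem 4.2 of \cite{Liu21}, including the constant $2$. The condition on $\kappa$ is met by the choice $\kappa=cR\sqrt{d\log(dHN_2/\xi)}$ of their Lemma 3.2. (Their Theorem 4.2 prints $\log(HdK)/\xi$ for this logarithm, which we read as a misprint.)

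\begin{corollary}[Sufficient Coverage]\label{cor}
Suppose in addition that, for some $c^\dagger>0$ and with probability at least $1-\xi/2$, we have $N_2^{-1}\sum_\tau G(s_h^\tau,a_h^\tau)\succeq c^\dagger\,\EE_{\pi^\rE}G(s_h,a_h)$ for all $h$. Then, with probability at least $1-\xi$,
\[
\Gap(\pi^\rE,\widehat\pi)\le\varepsilon_K+\delta_{N_1}+2\kappa H^2d\sqrt{\Vol(\cS)/(c^\dagger N_2)} .
\]
\end{corollary}

The proof is in \S\ref{sec:cor}. For the above $\kappa$ and constant $c^\dagger$, the last term is $\tO(H^2d^{3/2}N_2^{-1/2})$, as in their Corollary 4.5.

\section{Proof: Analysis of OGAP}

\subsection{Two Lemmas}

The following two lemmas serve both algorithms. The first is deterministic and places the affine functions \eqref{eq:ell} above the value of the expert.

\begin{lemma}[Comparison with the Expert]\label{lem:compare}
Consider any run of \eqref{eq:update} with $|Q_h^k|\le W$ and $\|z^k\|\le\sqrt H$. Suppose that $r_h^k+\cP_hV_{h+1}^k\le Q_h^k+f_h$ for all $(k,h)$, where the $f_h$ are bounded functions. Then, for every $\mu\in B^H$,
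\[
J(\pi^\rE,r^\mu)\le\frac1K\sum_{k=1}^K\ell^k(\mu)+J(\pi^\rE,f)+\varepsilon_K+2\sqrt{Hd}\,\|\widehat\Psi-\Psi^{\pi^\rE}\| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Let $y_1,\dots,y_n$ be bounded random vectors adapted to a filtration $(\cF_t)_{t\ge0}$. Let $g_t=y_t-\EE[y_t\given\cF_{t-1}]$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\|y_t\|\le c$ for all $t$, then $\|\sum_tg_t\|\le4c\sqrt{n\log(2/\delta)}$ with probability at least $1-\delta$.
\item[(b)] Let $M_t$ be $\cF_{t-1}$-measurable $d\times d$ matrices with $0\preceq M_t\preceq mI$, and let $A_t=I+\sum_{i\le t}M_i$. Then
\begin{equation}\label{eq:trace}
\sum_{t=1}^n\tr(A_t^{-1}M_t)\le d\log(1+nm).
\end{equation}
If moreover $\EE[y_t\given\cF_{t-1}]=M_t\theta$ and $g_tg_t^\top\preceq\sigma^2M_t$, then with probability at least $1-\delta$,
\[
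\Big\|A_n^{-1}\sum_{t=1}^ny_t-\theta\Big\|_{A_n}\le\|\theta\|+\sigma\sqrt{d\log(1+nm)+2\log(1/\delta)} .
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

Applying part (a) to the expert's feature vectors, with $c=\sqrt H$, shows that with probability at least $1-\xi/4$,
\begin{equation}\label{eq:expert}
2\sqrt{Hd}\,\|\widehat\Psi-\Psi^{\pi^\rE}\|\le\delta_{N_1}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:on}}\label{sec:pf-on}

\begin{proof}
Write $\Delta_h^k=Q_h^k-r_h^k-\cP_hV_{h+1}^k$, and note that $\cP_hV_{h+1}^k=(\varphi_h^k)^\top\theta_h$.

\vskip5pt
\noindent\textbf{Optimism.}
Fix $h$, and let $\cF_{j-1}$ contain $\D^\rE$ and all observations up to and including $(s_h^j,a_h^j)$. Lemma~\ref{lem:conc}(b) applies to $y_j=v_h^jV_{h+1}^j(s_{h+1}^j)$ and $M_j=v_h^j(v_h^j)^\top$, with $\theta=\theta_h$, $\sigma=2W$, and $A_j=\Lambda_h^{j+1}$. By Cauchy--Schwarz, $M_j\preceq W^2\Vol(\cS)\,G(s_h^j,a_h^j)$, so we may take $m=H^2d^2\Vol(\cS)$. Choose $n=k-1$ and $\delta=\xi/(4HK)$. With probability at least $1-\xi/4$, for all $(k,h)$,
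\[
\|\widehat\theta_h^k-\theta_h\|_{\Lambda_h^k}\le\sqrt d+2W\sqrt{3d\iota}\le W\kappa .
\]
On this event the error of the prediction $(\varphi_h^k)^\top\widehat\theta_h^k$ is at most the bonus in \eqref{eq:Qon}. So the argument of $\Proj_{\cI_h}$ exceeds $r_h^k+\cP_hV_{h+1}^k$ by at least $0$ and at most twice the bonus. Since $r_h^k+\cP_hV_{h+1}^k$ lies in $\cI_h$, an interval of length at most $2W$, we get
\begin{equation}\label{eq:sandwich}
0\le\Delta_h^k\le2W\min\big\{\kappa\|\varphi_h^k\|_{(\Lambda_h^k)^{-1}},1\big\}.
\end{equation}

\noindent\textbf{Comparison with the expert.}
By the lower bound in \eqref{eq:sandwich}, Lemma~\ref{lem:compare} applies with $f=0$. Together with \eqref{eq:expert} it gives
\begin{equation}\label{eq:reduce}
\mathrm{Regret}(K)\le\max_{\mu\in B^H}\sum_{k=1}^K\big[\ell^k(\mu)-J(\pi^k,r^\mu)\big]+K\varepsilon_K+K\delta_{N_1}.
\end{equation}

\noindent\textbf{Comparison with the learner.}
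Let $\EE_k$ be the expectation given $\D^\rE$ and the first $k-1$ episodes, and put
\[
Y^k=\sum_{h=1}^H(Q_h^k-\cP_hV_{h+1}^k)(s_h^k,a_h^k)=\la\mu^k,z^k\ra+\sum_{h=1}^H\Delta_h^k(s_h^k,a_h^k).
\]
Then $\EE_kY^k=\sum_h\EE_k[V_h^k(s_h^k)-V_{h+1}^k(s_{h+1}^k)]=V_1^k(x)$ and $\EE_kz^k=\Psi^{\pi^k}$. Hence, for every $\mu$,
\begin{equation}\label{eq:identity}
\ell^k(\mu)-J(\pi^k,r^\mu)=(\EE_kY^k-Y^k)+\la\mu,z^k-\EE_kz^k\ra+\sum_{h=1}^H\Delta_h^k(s_h^k,a_h^k).
\end{equation}
We sum this identity over $k$. Apply Lemma~\ref{lem:conc}(a) with $\delta=\xi/4$ to $(Y^k)$, where $c=2HW$, and to $(z^k)$, where $c=\sqrt H$. For all $\mu\in B^H$ at once, the first two terms of \eqref{eq:identity} then sum to at most
\[
(8HW+4W)\sqrt{K\iota}\le3\kappa H^2d\sqrt{K\iota}.
\]
For the third term, fix $(k,h)$ and write $v=v_h^k$ and $w=v^\top(\Lambda_h^k)^{-1}v$. From $\Lambda_h^{k+1}(\Lambda_h^k)^{-1}v=(1+w)v$ and $\kappa\ge1$ we obtain
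\[
\min\{\kappa^2w,1\}\le\frac{2\kappa^2w}{1+w}=2\kappa^2\tr\big((\Lambda_h^{k+1})^{-1}vv^\top\big).
\]
Now \eqref{eq:sandwich}, Cauchy--Schwarz over $k$, and \eqref{eq:trace} give
\[
\sum_{h=1}^H\sum_{k=1}^K\Delta_h^k(s_h^k,a_h^k)\le2HW\kappa\sqrt{2Kd\iota}\le3\kappa H^2d\sqrt{K\iota}.
\]
Inserting both bounds in \eqref{eq:reduce} proves the claim. We used four events, each of which fails with probability at most $\xi/4$.
\end{proof}

\begin{remark}\label{rem:cap}
For $b=0$ one may keep the capped bonus $W\min\{\kappa\|\varphi_h^k\|_{(\Lambda_h^k)^{-1}},1\}$ of \cite{Liu21}, provided the prediction $(\varphi_h^k)^\top\widehat\theta_h^k$ is first projected onto $\cI_{h+1}$. This projection does nothing when the fitted model is a probability kernel. The prediction error is then at most the capped bonus, so \eqref{eq:sandwich} and the rest of the proof are unchanged.
\end{remark}

\section{Proof: Analysis of PGAP}

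\subsection{Proof of Theorem \ref{thm:off}}\label{sec:pf-off}

\begin{proof}
\textbf{Uncertainty quantifiers.}
Fix $h$, and let $\cF_{\tau-1}$ contain the part of $\D^\rA$ up to and including $(s_h^\tau,a_h^\tau)$. Take $y_\tau=\phi(s_h^\tau,a_h^\tau,s_{h+1}^\tau)$ and $M_\tau=G(s_h^\tau,a_h^\tau)$. Assumption~\ref{ass:linear}(i) gives $\EE[y_\tau\given\cF_{\tau-1}]=M_\tau\theta_h$, and $|u^\top y_\tau|\le R\|u\|_{M_\tau}$ for all $u$. So Lemma~\ref{lem:conc}(b) applies with $\sigma=2R$, $m=d$, and $\delta=\xi/(4H)$. Projecting onto $\Theta_h$ does not increase the distance to $\theta_h\in\Theta_h$. Thus, with probability at least $1-\xi/4$, for all $h$,
\[
\|\widehat\theta_h-\theta_h\|_{\Lambda_h}\le\|\widetilde\theta_h-\theta_h\|_{\Lambda_h}\le\kappa .
\]
Both densities lie in $[0,\bar c]$, so $|\widehat\cP_h-\cP_h|\le\min\{\kappa\|\phi\|_{\Lambda_h^{-1}},\bar c\}$ pointwise. Integrating gives \eqref{eq:uq}. From now on we assume \eqref{eq:uq} and \eqref{eq:expert}.

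\vskip5pt
\noindent\textbf{Comparison with the expert.}
Each $\widehat\cP_h$ is a probability kernel. Therefore $\|z^k\|\le\sqrt H$, and $Q_h^k$ takes values in $\cI_h$ by backward induction. By \eqref{eq:Qoff} and \eqref{eq:uq}, $r_h^k+\cP_hV_{h+1}^k\le Q_h^k+2\Gamma_h$. Lemma~\ref{lem:compare} with $f=2\Gamma$ gives
\[
J(\pi^\rE,r^\mu)\le\frac1K\sum_{k=1}^K\ell^k(\mu)+2J(\pi^\rE,\Gamma)+\varepsilon_K+\delta_{N_1}.
\]

\noindent\textbf{Comparison with the learner.}
It remains to show that $\ell^k(\mu)\le J(\pi^k,r^\mu)$ for $\mu\in B^H$. Fix $k$, and repeat the evaluation \eqref{eq:Qoff} with reward $r^\mu$ while keeping the indicators $\chi_h^k$ fixed. That is, let $U_{H+1}^\mu=0$ and
\[
U_h^\mu(s)=\EE_{a\sim\pi_h^k(\cdot\given s)}\Big[\chi_h^k\cdot\big(r_h^\mu+\widehat\cP_hU_{h+1}^\mu-\Gamma_h\big)+(1-\chi_h^k)\min\cI_h\Big](s,a).
\]
The function $\mu\mapsto U_1^\mu(x)$ is affine, equals $V_1^k(x)$ at $\mu^k$, and has gradient $z^k$. It is therefore $\ell^k$.

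Let $T_h$ be the true value function of $\pi^k$ under $r^\mu$ at step $h$, so that $T_{H+1}=0$ and $T_h$ takes values in $\cI_h$. If $U_{h+1}^\mu\le T_{h+1}$, then the positivity of $\widehat\cP_h$ and \eqref{eq:uq} give
\[
r_h^\mu+\widehat\cP_hU_{h+1}^\mu-\Gamma_h\le r_h^\mu+\widehat\cP_hT_{h+1}-\Gamma_h\le r_h^\mu+\cP_hT_{h+1}.
\]
The right-hand side is also at least $\min\cI_h$, so $U_h^\mu\le T_h$. By induction, $\ell^k(\mu)\le T_1(x)=J(\pi^k,r^\mu)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{sec:cor}

\begin{proof}
Let $\Sigma_h=\EE_{\pi^\rE}G(s_h,a_h)$. On the coverage event, $\Sigma_h\preceq\Lambda_h/(c^\dagger N_2)$. Cauchy--Schwarz then gives
\[
\EE_{\pi^\rE}\Gamma_h(s_h,a_h)\le W\kappa\sqrt{\Vol(\cS)\tr(\Lambda_h^{-1}\Sigma_h)}\le W\kappa\sqrt{\Vol(\cS)\,d/(c^\dagger N_2)} .
\]
Sum over $h$, and combine with Theorem~\ref{thm:off} by a union bound.
\end{proof}

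\section{Conclusion}

The guarantees of OGAP and PGAP both follow from placing one affine function per round between the value of the expert and the value of the learner. A single martingale inequality supplies all the statistics, and it lowers the expert term by a factor $\sqrt{Hd}$. We have not revisited the lower bound of \cite{Liu21}, which they derive from \cite{JYW21}, and we make no claim that the dependence on $H$ and $d$ is optimal.

\appendix

\section{Proofs of Supporting Lemmas}

Both proofs use Hoeffding's elementary bound: if $\EE X=0$ and $|X|\le c$, then the convexity of $\exp$ on $[-c,c]$ gives
\begin{equation}\label{eq:cosh}
\EE e^X\le\cosh c\le e^{c^2/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:compare}}\label{app:compare}

\begin{proof}
By the definition of $\ell^k$,
\begin{equation}\label{eq:three}
J(\pi^\rE,r^\mu)-\ell^k(\mu)=\big[J(\pi^\rE,r^k)-V_1^k(x)\big]+\la\mu-\mu^k,\widehat\Psi-z^k\ra+\la\mu-\mu^k,\Psi^{\pi^\rE}-\widehat\Psi\ra .
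\end{equation}
The last term is at most $2\sqrt{Hd}\,\|\widehat\Psi-\Psi^{\pi^\rE}\|$. We bound the sums over $k$ of the other two.

\vskip5pt
\noindent\textbf{First term.}
Write the policy update as $\pi_h^{k+1}\propto\pi_h^k\,e^{\alpha(Q_h^k-V_h^k)}$. The exponent has mean zero under $\pi_h^k$, so by \eqref{eq:cosh} the normalizing constant is at most $e^{2\alpha^2W^2}$. With the hypothesis of the lemma, this gives at every $(s,a)$
\[
r_h^k-f_h+\cP_hV_{h+1}^k-V_h^k\le Q_h^k-V_h^k\le\frac1\alpha\log\frac{\pi_h^{k+1}}{\pi_h^k}+2\alpha W^2 .
\]
Evaluate at $(s_h,a_h)$, take $\EE_{\pi^\rE}$, and sum over $h$ and $k$. The left side telescopes in $h$ and the right side in $k$. At each state, the mean of $\log(\pi_h^{K+1}/\pi_h^1)$ under $\pi_h^\rE$ equals $D_{\mathrm{KL}}(\pi_h^\rE\|\pi_h^1)-D_{\mathrm{KL}}(\pi_h^\rE\|\pi_h^{K+1})\le\log|\cA|$. Therefore
\[
\sum_{k=1}^K\big[J(\pi^\rE,r^k)-J(\pi^\rE,f)-V_1^k(x)\big]\le\frac{H\log|\cA|}\alpha+2\alpha W^2HK\le4H^2d^{3/4}\sqrt{K\log|\cA|}.
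\]

\noindent\textbf{Second term.}
Projection is nonexpansive and $\|\widehat\Psi-z^k\|^2\le4H$, so
\[
\|\mu^{k+1}-\mu\|^2\le\|\mu^k-\mu\|^2-2\eta\la\mu-\mu^k,\widehat\Psi-z^k\ra+4\eta^2H .
\]
Summing over $k$ gives $\sum_k\la\mu-\mu^k,\widehat\Psi-z^k\ra\le Hd/(2\eta)+2\eta HK\le3H^{3/2}d\sqrt K$. Averaging \eqref{eq:three} over $k$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}

\begin{proof}
Let $A_0\succ0$ be any fixed matrix. Let $M_t\succeq0$ be $\cF_{t-1}$-measurable with $g_tg_t^\top\preceq\sigma^2M_t$, and put $A_t=A_{t-1}+M_t$ and $Z_t=\sum_{i\le t}g_i$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\|Z_n\|_{A_n^{-1}}^2\le\sum_{t=1}^n\|g_t\|_{A_t^{-1}}^2+2\sigma^2\log(1/\delta).
\end{equation}
The vector $u_t=A_t^{-1}Z_{t-1}$ is $\cF_{t-1}$-measurable, and $\|Z_{t-1}\|_{A_t^{-1}}^2=2\la u_t,Z_{t-1}\ra-\|u_t\|_{A_t}^2$. Expanding the square in $Z_t=Z_{t-1}+g_t$ therefore gives
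\[
\|Z_t\|_{A_t^{-1}}^2=\Big(2\la u_t,Z_{t-1}\ra-\|u_t\|_{A_{t-1}}^2\Big)+\|g_t\|_{A_t^{-1}}^2+D_t,\qquad D_t=2\la u_t,g_t\ra-\|u_t\|_{M_t}^2 .
\]
The term in parentheses is at most $\|Z_{t-1}\|_{A_{t-1}^{-1}}^2$, its maximum over all $u_t$. Hence $\|Z_n\|_{A_n^{-1}}^2\le\sum_t\|g_t\|_{A_t^{-1}}^2+\sum_tD_t$. Given $\cF_{t-1}$, the variable $\la u_t,g_t\ra/\sigma^2$ has mean zero and absolute value at most $\|u_t\|_{M_t}/\sigma$. By \eqref{eq:cosh}, $\EE[e^{D_t/(2\sigma^2)}\given\cF_{t-1}]\le1$. So $\EE\exp(\sum_tD_t/(2\sigma^2))\le1$, and Markov's inequality yields \eqref{eq:master}.

\vskip5pt
\noindent\textbf{Part (a).}
Take $A_0=nI$, $M_t=I$, and $\sigma=2c$. Then $A_n=2nI$ and $\|g_t\|_{A_t^{-1}}^2\le\sigma^2/n$. So \eqref{eq:master} gives $\|Z_n\|^2\le8c^2n\,(1+2\log(1/\delta))\le16c^2n\log(2/\delta)$.

\vskip5pt
\noindent\textbf{Part (b).}
Take $A_0=I$. Applying $1-\nu\le-\log\nu$ to the eigenvalues of $A_t^{-1/2}A_{t-1}A_t^{-1/2}$ gives
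\[
\tr(A_t^{-1}M_t)\le\log\det A_t-\log\det A_{t-1}.
\]
Since $A_n\preceq(1+nm)I$, summing over $t$ proves \eqref{eq:trace}. Next, $\sum_ty_t=(A_n-I)\theta+Z_n$, so
\[
\Big\|A_n^{-1}\sum_ty_t-\theta\Big\|_{A_n}=\|Z_n-\theta\|_{A_n^{-1}}\le\|\theta\|+\|Z_n\|_{A_n^{-1}} .
\]
Finally $\|g_t\|_{A_t^{-1}}^2\le\sigma^2\tr(A_t^{-1}M_t)$, so the claim follows from \eqref{eq:master} and \eqref{eq:trace}.
\end{proof}

\section{Counterexamples to the Uncorrected Statements}\label{app:examples}

These examples justify Remark~\ref{rem:fix} and play no part in the proofs. Each undoes one correction.

\vskip5pt
\noindent\textbf{(C1) Signed rewards truncated at zero.}
Take $H=d=1$, one state, $\phi=\theta_1=1$, $\cA=\{0,1\}$, $\psi(a)=a$, and $B=[-1,1]$. The expert plays $0$. In both algorithms $\widehat\Psi-z^k\le0$, so $r^k\le0$, and truncation at zero makes $Q_1^k=0$. The policy stays uniform. For every $N_1$ and $N_2$ the regret is $K/2$ and the optimality gap is $1/2$, although $\Gamma_1\to0$ as $N_2\to\infty$.

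\vskip5pt
\noindent\textbf{(C2) A singular expert.}
In the same MDP take $\cA=[0,2]$ with Lebesgue measure, $\psi(a)=\mathbf 1\{a=0\}$, and $B=[0,1]$. The expert plays $0$. Every $\pi^k$ has a density, so the regret is $K$ and the optimality gap is $1$.

\vskip5pt
\noindent\textbf{(C3) The capped online bonus.}
Take $H=2$ and $d=16$, so $W=8$. Let $\cS=\{x,y\}$ with counting measure, and let $\cA$ have $K^2$ elements. The expert's action $a^*$ leads to $y$ and all others lead to $x$. This is realized by $\theta_h=\be_1+\be_2$ and
\[
\phi(s,a^*,y)=3\be_2-2\be_1,\qquad\phi(s,a,x)=\be_1\quad(a\ne a^*),
\]
with $\phi=0$ elsewhere. Let $\psi(x,\cdot)=\be_1/2$, $\psi(y,\cdot)=\be_1$, $B=[0,4]\,\be_1$, and $b=0$.

Until $a^*$ is first played at step $1$, we have $\mu_1^k=0$ and $\mu_2^k=m_k\be_1$, where $m_k=\min\{(k-1)\eta/2,4\}$. Also $V_2^k(x)=m_k/2$, $V_2^k(y)=m_k$, and $\widehat\theta_1^k=\frac{t_k}{1+t_k}\be_1$, where $t_k=\sum_{j<k}m_j^2/4$. For $k\ge k_0:=2+8/\eta$ we get $m_k=4$ and $t_k\ge4$. With the bonus capped at $8$, whatever the value of $\kappa$,
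\[
Q_1^k(x,a^*)\le8-8\cdot\tfrac45=\tfrac85\le Q_1^k(x,a)\qquad(a\ne a^*).
\]
So $a^*$ can gain relative weight only in the rounds $k<k_0$. Since $\alpha k_0=\cO(\sqrt{\log K})$, its probability stays below $K^{-2}e^{8\alpha k_0}=K^{-2+o(1)}$. With probability $1-o(1)$ it is never played at step $1$, and the regret is $(2-o(1))K$. For $N_1=K$ the stated bound is $\tO(\sqrt K)$, even if powers of $\log|\cA|$ are allowed.

\vskip5pt
\noindent\textbf{(C4) The offline cap for a general measure.}
Take $H=2$, $d=192$, $\cA=\{0,1,2\}$, and $\cS=\{x,y\}$ with mass $1/64$ on each state. Let $\phi(s,a,s')=8\be_{(a,s')}$, $\psi(s,a)=\mathbf 1\{s=y\}\be_1$, and $B=[0,\sqrt d]\,\be_1$. In MDP $i\in\{1,2\}$, the expert's action $i$ leads to $y$ and the other actions lead to $x$. Assumption~\ref{ass:linear} holds with $R=8$ and $\|\theta_h\|^2=3\cdot64=d$. Let $\D^\rA$ use only action $0$, and let $\Theta_h$ consist of all parameters that define kernels. PGAP sees the same $\D^\rA$ and $\widehat\Psi$ in both MDPs, so in one of them its gap is at least $\sqrt d/2$. With $\bar c=1$, however, $2\sum_h\Gamma_h\le2HW\Vol(\cS)=\sqrt d/4$. The stated bound therefore fails for large $K$ and $N_1$.

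\end{document}
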